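# A Short Proof of the Regret Bound for Private Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Tossou and Dimitrakakis that $\epsilon$-differential privacy is compatible with regret $\mathcal O(\sqrt T\ln T/\epsilon)$ against an oblivious adversary. When Laplace noise pushes a gain out of $[0,1]$, the overshoot has mean $1/\epsilon$, whatever the gain was. Replacing the overshoot by this constant gives feedback that is private, bounded and exactly unbiased. Any bandit algorithm therefore becomes private at the cost of a factor $1+2/\epsilon$ in its regret. The proof uses no tail bound and no concentration inequality, and it removes the factor $\ln T$. The same computation proves the published bound for the original algorithm, with its constants, for all $\epsilon\le\max\{1,\frac12\ln T\}$. We also show that the published statements need some restriction on their parameters.

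## 1 Introduction

In the adversarial bandit problem, an agent picks one of $K$ arms in each of $T$ rounds and sees the gain of that arm alone. It tries to collect almost as much as the best single arm. When each gain comes from a person, such as a patient in a trial, later choices can reveal that person's outcome. Differential privacy limits this leakage.

Tossou and Dimitrakakis (2017), called TD below, made an arbitrary bandit algorithm private by adding Laplace noise to its gains. With EXP3 they obtained regret $\mathcal O(\sqrt{TK\ln K}\,\ln T/\epsilon)$. The obstacle is that the base algorithm needs bounded gains, while the noise is unbounded. TD reject rounds with extreme noisy gains, and their comparison of the noisy and true regrets produces two error terms.

Later proofs face the same obstacle. Agarwal and Singh (2017) condition on all the noise being small and redo the analysis of exponential weights. Pasteris, Savani and Turocy (2026) proceed similarly in a more general game. Zheng et al. (2020) keep the base algorithm as a black box, but must confine the noise to a range that grows with $T$. Asi, Raman and Talwar (2025) reach $\mathcal O(\sqrt{KT/\epsilon})$ by batching and calling an algorithm built for heavy-tailed losses.

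Here we remove the obstacle by making the Laplace feedback bounded without moving its mean. There is then no threshold to tune, no bad event to exclude and no error term. This changes one line of TD's algorithm, and a few more lines of proof cover their unchanged algorithm.

Several ingredients are known. Lemma 3.1 is essentially the observation of Agarwal and Singh, also used by Zheng et al., that centred noise preserves expected regret against a fixed arm. Bounded, unbiased private reports can be obtained from randomized response (Warner 1965; Duchi, Jordan and Wainwright 2013), which Gajane, Urvoy and Kaufmann (2018) and Ren et al. (2020) used in stochastic bandits. Our replacement of the tails is an elementary Rao–Blackwell step, and Calmon et al. (2025) study unbiased post-processing of Laplace noise more generally. The contribution is the proof that results from this step.

Section 2 fixes the setting. Section 3.1 contains the whole short proof, Section 3.2 treats the unchanged algorithm, and Section 3.3 recovers the rate of Asi et al. TD's separate results on the inherent privacy of EXP3 are not considered.

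## 2 Preliminaries

### 2.1 The Multi-Armed Bandit problem

There are $K\ge2$ arms. Before play, an oblivious adversary fixes a table of gains $g_{i,t}\in[0,1]$. In round $t$ the agent chooses an arm $I_t$, using its past observations and its internal randomness, and then observes $g_{I_t,t}$.

**Regret.** The regret is
$$\mathcal R=\max_k\sum_{t=1}^T(g_{k,t}-g_{I_t,t}).$$
For a base algorithm $\Lambda$, let $R_\Lambda$ be any bound on $\mathbb E\mathcal R$ that holds for every table. All our upper bounds are uniform in the table, so they extend to random tables by conditioning.

**EXP3.** Put $Q=\sqrt{(e-1)TK\ln K}$. As in TD, EXP3 is run with $\gamma=\sqrt{K\ln K/((e-1)T)}$, which must be at most $1$. Let $G_k$ be the total gain of arm $k$ and $G$ that of EXP3. Theorem 3.1 of Auer et al. (2002) states that, on every table,
$$\max_kG_k-\mathbb EG\le(e-1)\gamma\max_kG_k+\frac{K\ln K}{\gamma}=Q\Big(1+\frac{\max_k G_k}{T}\Big).\tag{2.1}$$
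In particular we may take $R_{\mathrm{EXP3}}=2Q$. This non-private result is used only to specialize the general theorems to EXP3.

### 2.2 Differential Privacy

**Definition 2.1.** A bandit algorithm is *$\epsilon$-differentially private* if
$$\mathbb P(I_{1:T}\in S\mid g)\le e^\epsilon\,\mathbb P(I_{1:T}\in S\mid g')$$
for every set $S$ of action sequences and all tables $g,g'$ that agree outside a single round.

**Notation.** The variables $N,N_1,\dots,N_T$ have the Laplace density $\frac\epsilon2e^{-\epsilon|x|}$. They are independent of each other and of the internal randomness of $\Lambda$.

## 3 Algorithms and Analysis

The main result of TD (their Theorems 3.1 and 3.2 and Corollary 3.1) is an $\epsilon$-differentially private version of any $\Lambda$, with a threshold $b$, for which they state
$$\mathbb E\mathcal R\le(2b+1)R_\Lambda+2TKe^{-\epsilon b}+\frac{\sqrt{32T}}{\epsilon}.\tag{A}$$
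The first term is their $R_\Lambda^{scaled}$, the bound of $\Lambda$ for gains in $[-b,b+1]$. For EXP3 and $b=\ln T/\epsilon$ they state
$$\mathbb E\mathcal R\le\frac{4\ln T}{\epsilon}\,Q+2K+\frac{\sqrt{32T}}{\epsilon}.\tag{B}$$

Their algorithm and ours are both instances of the following scheme.

> **Algorithm 1.** The inputs are $\Lambda$, $\epsilon>0$, $b\ge0$ and a measurable map $\phi:\mathbb R\to[-b,b+1]$.
>
> For $t=1,\dots,T$:
> 1. Play the arm $I_t$ chosen by $\Lambda$ and receive $g_{I_t,t}$.
> 2. Report to $\Lambda$ the gain $\dfrac{\phi(g_{I_t,t}+N_t)+b}{2b+1}\in[0,1]$.

For $g\in[0,1]$, write $m(g)=\mathbb E\,\phi(g+N)$.

### 3.1 DP-$\Lambda$-Mean: Privacy through bounded, unbiased feedback

Let DP-$\Lambda$-Mean be Algorithm 1 with $b=1/\epsilon$ and
$$\phi(x)=\begin{cases}-1/\epsilon,&x<0,\\ x,&0\le x\le1,\\ 1+1/\epsilon,&x>1.\end{cases}$$
Lemma 3.1 shows that only the mean $m$ matters for regret, and Theorem 3.1 computes this mean. Theorem 3.2 gives privacy.

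**Lemma 3.1.** *For every choice of inputs and every arm $k$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\big(m(g_{k,t})-m(g_{I_t,t})\big)\le(2b+1)R_\Lambda.$$

*Proof.* Draw the noise in advance and put $y_{i,t}=(\phi(g_{i,t}+N_t)+b)/(2b+1)\in[0,1]$. Given the noise, $\Lambda$ is playing on the fixed table $y$, so $\mathbb E\sum_t(y_{k,t}-y_{I_t,t})\le R_\Lambda$. The arm $I_t$ is chosen before $N_t$ is used, so it is independent of $N_t$. Hence
$$(2b+1)\,\mathbb E[y_{k,t}-y_{I_t,t}]=\mathbb E[m(g_{k,t})-m(g_{I_t,t})].$$
Sum over $t$. ∎

**Theorem 3.1.** *For every $\Lambda$ and every $\epsilon>0$, DP-$\Lambda$-Mean satisfies*
$$\mathbb E\mathcal R\le\Big(1+\frac2\epsilon\Big)R_\Lambda .$$
*In particular, it satisfies (A) for every value $b\ge0$ at once.*

*Proof.* Let $g\in[0,1]$ and $X=g+N$. On $x>1$ the density of $X$ is proportional to $e^{-\epsilon x}$, and on $x<0$ it is proportional to $e^{\epsilon x}$. Therefore
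$$\mathbb E[X\mid X>1]=1+1/\epsilon,\qquad\mathbb E[X\mid X<0]=-1/\epsilon.$$
So $\phi$ replaces each tail of $X$ by its own mean, and $m(g)=\mathbb EX=g$. Apply Lemma 3.1 with $k$ the best arm of the true table.

If $b\ge1/\epsilon$, the resulting bound is at most the first term of (A). If $b<1/\epsilon$, the second term of (A) exceeds $T$, and $\mathcal R\le T$ always. ∎

**Corollary 3.1.** *DP-EXP3-Mean satisfies $\mathbb E\mathcal R\le(2+4/\epsilon)\sqrt{(e-1)TK\ln K}$. For $\epsilon\le2\ln T-2$, this is at most the first term of (B).*

*Proof.* Take $R_\Lambda=2Q$ in Theorem 3.1. ∎

**Theorem 3.2.** *For every choice of inputs, Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* This is the usual argument for the Laplace mechanism (Dwork et al. 2006). Let $g$ and $g'$ agree outside round $s$. Fix the randomness of $\Lambda$ and all $N_t$ with $t\ne s$. Both runs then play the same arm $i$ in round $s$. Their action sequences are $F(g_{i,s}+N_s)$ and $F(g'_{i,s}+N_s)$ for the same function $F$. The densities of these two arguments have ratio at most $e^{\epsilon|g_{i,s}-g'_{i,s}|}\le e^\epsilon$. Integrate over $F^{-1}(S)$, then average over the variables that were fixed. ∎

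### 3.2 DP-$\Lambda$-Lap: The original algorithm

TD ignore any round whose noisy gain leaves $[-b,b+1]$. In their algorithm DP-EXP3-Lap, such a round leaves the estimates of EXP3 unchanged, which is the same as reporting gain $0$. We read "ignore" in this way for every $\Lambda$, and return to another reading below. Thus DP-$\Lambda$-Lap is Algorithm 1 with
$$\phi(x)=x\ \text{ on }[-b,b+1],\qquad\phi(x)=-b\ \text{ elsewhere}.$$
It is private by Theorem 3.2, and the tail means now give its bias exactly.

**Theorem 3.3.** *For every $\Lambda$, $\epsilon>0$ and $b\ge0$, DP-$\Lambda$-Lap satisfies*
$$\mathbb E\mathcal R\le(2b+1)R_\Lambda+\Big(b+\frac12+\frac1\epsilon\Big)Te^{-\epsilon b}.$$
*This implies (A) whenever $(1+\epsilon b)e^{-\epsilon b}\le\sqrt{32/T}$, and in particular for all $b\ge\ln T/\epsilon$.*

*Proof.* The variable $g+N$ falls below and above the window with respective probabilities
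$$p_-=\tfrac12e^{-\epsilon(b+g)},\qquad p_+=\tfrac12e^{-\epsilon(b+1-g)}.$$
Its conditional means there are $-b-1/\epsilon$ and $b+1+1/\epsilon$, whereas $\phi$ equals $-b$. Hence
$$m(g)-g=\frac{p_-}{\epsilon}-\Big(2b+1+\frac1\epsilon\Big)p_+.\tag{3.1}$$
Since $0\le p_\pm\le\frac12e^{-\epsilon b}$, this stays in a fixed interval of length $(b+\frac12+\frac1\epsilon)e^{-\epsilon b}$. Replacing $m(g)$ by $g$ in Lemma 3.1 costs at most that length per round, which proves the bound.

The additive term equals $\frac12Te^{-\epsilon b}+\frac T\epsilon(1+\epsilon b)e^{-\epsilon b}$, which gives the condition for (A). That condition holds for $\epsilon b\ge\ln T$, because $(1+u)e^{-u}$ decreases on $u\ge0$ and $1+\ln T\le2\sqrt T$. ∎

Taking $R_\Lambda=2Q$ already gives TD's rate. To get their exact constant, we use (2.1) in full.

**Corollary 3.2.** *With $b=\ln T/\epsilon$, DP-EXP3-Lap satisfies, for every $\epsilon>0$,*
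$$\mathbb E\mathcal R\le\Big(\frac{3\ln T}\epsilon+2\Big)Q+\frac12+\frac{2+\ln T}{\epsilon}.$$
*It satisfies (B) for all $\epsilon\le\max\{1,\frac12\ln T\}$.*

*Proof.* Every arm $k$ satisfies $\mathbb EG\ge(1-Q/T)G_k-Q$. This follows from (2.1) if $Q\le T$, and otherwise the right side is negative. So the proof of Lemma 3.1 works with $R_\Lambda$ replaced by $Q\big(1+\frac1T\mathbb E\sum_ty_{k,t}\big)$.

By (3.1), $m\le1+1/(2\epsilon T)$. Also $Q/T=(e-1)\gamma<2$. The right side of the lemma is therefore at most
$$Q\Big(3b+2+\frac1{2\epsilon T}\Big)\le(3b+2)Q+\frac1\epsilon.$$
Adding the bias term $b+\frac12+\frac1\epsilon$ from Theorem 3.3 proves the bound.

If $\epsilon\le\frac12\ln T$, then $3b+2\le4b$, and (B) follows from $2+\ln T\le2\sqrt T$. If $\frac12\ln T<\epsilon\le1$, then $T\le7$ and the last term of (B) exceeds $T$. ∎

**On erasing rejected rounds.** One could instead delete a rejected round from the history of $\Lambda$. For EXP3 this changes nothing. For a general $\Lambda$, the privacy proof is the same, and the two versions agree unless some round is rejected. That has probability at most $Te^{-\epsilon b}$. The bound of Theorem 3.3 therefore holds with an extra term $T^2e^{-\epsilon b}$, which equals $1$ at $b=2\ln T/\epsilon$.

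**On the range of the parameters.** TD state (A) and (B) without conditions on $b$ or $\epsilon$. Some conditions are necessary, although we do not claim that ours are the widest possible. The next proposition is not used in any of the other proofs.

**Proposition 3.4.** *(i) If $T>1600K$ and $\epsilon$ is large enough, no algorithm satisfies (B). (ii) For $K=2$, $\epsilon=1$, $b=100$ and large $T$, DP-$\Lambda$-Lap with $\Lambda=\mathrm{EXP3}$ and $R_\Lambda=2Q$ violates (A).*

*Proof.* (i) By Theorem 5.1 of Auer et al. (2002), some random table forces every algorithm to have $\mathbb E\mathcal R\ge\frac1{20}\min\{\sqrt{KT},T\}$. This exceeds $2K$, which is the limit of the right side of (B) as $\epsilon\to\infty$.

(ii) By (3.1), the bias is $\beta(g)=m(g)-g=\frac12e^{-b}\big(e^{-g}-(2b+2)e^{g-1}\big)$. It is decreasing, and
$$\beta(\tfrac12)-\frac{\beta(0)+\beta(1)}2=\frac{2b+1}4\,(1-e^{-1/2})^2e^{-b}>7e^{-b}.$$
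Give arm 1 independent fair $\{0,1\}$ gains, and give arm 2 the constant gain $\frac12-5e^{-b}$. The mean of $m(g_{2,t})$ then exceeds that of $m(g_{1,t})$ by more than $2e^{-b}$.

Let $n_1$ count the plays of arm 1. Since $I_t$ is independent of $g_{1,t}$, Lemma 3.1 with $k=2$ gives $2e^{-b}\,\mathbb En_1\le2(2b+1)Q$. Thus $\mathbb En_1=\mathcal O(\sqrt T)$. Comparing with arm 1,
$$\mathbb E\mathcal R\ge5e^{-b}(T-\mathbb En_1)=5e^{-b}T-\mathcal O(\sqrt T).$$
The right side of (A) is only $4e^{-b}T+\mathcal O(\sqrt T)$. ∎

### 3.3 Adding mini-batches

Asi, Raman and Talwar (2025) improved the dependence on $\epsilon$ by adding the noise to batch averages, using the mini-batches of Arora, Dekel and Tewari (2012). With bounded feedback, their idea no longer needs a heavy-tailed base algorithm.

Let $1/T\le\epsilon\le1$, $\tau=\lceil1/\epsilon\rceil$ and $n=\lceil T/\tau\rceil$. Split the rounds into $n$ blocks of length $\tau$, padding the last with zero gains. Run DP-$\Lambda$-Mean with privacy parameter $1$ for $n$ steps. Each step holds one arm for a whole block and uses the block average as its gain.

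**Corollary 3.3.** *This algorithm is $\epsilon$-differentially private. If $\Lambda$ has expected regret at most $C\sqrt{Kn}$ over $n$ rounds, then $\mathbb E\mathcal R\le6C\sqrt{KT/\epsilon}$.*

*Proof.* Changing one round affects one block, and moves its averages by at most $1/\tau\le\epsilon$. The density ratio in the proof of Theorem 3.2 is therefore at most $e^\epsilon$. The regret is $\tau$ times the regret on the block averages, so Theorem 3.1 gives $\mathbb E\mathcal R\le3\tau C\sqrt{Kn}$. Finally, $\tau\le2/\epsilon$ and $\tau n\le2T$. ∎

The INF algorithm of Audibert and Bubeck (2010) meets the hypothesis with an absolute constant $C$.

## 4 Conclusion

The privacy–regret guarantee of Tossou and Dimitrakakis follows from the standard Laplace density ratio and two observations. Expected regret against a fixed arm is controlled through the mean of the feedback, and the tail means of a noisy gain do not depend on the gain. Reporting those means gives the bound $(1+2/\epsilon)R_\Lambda$ for every base algorithm. Rejecting the tails, as the original algorithm does, introduces only the explicit bias (3.1).
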